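# How Many Incentive Constraints Does an Allocation Rule Need? A Lattice Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose valuations are linear in a $d$-dimensional type, and the $n$ types are the integer points of a convex set. We show that for every allocation rule one can select at most $2^{d+1}-2$ incentive constraints per type, six in the plane, that imply all the others. The bound is sharp, and the selection depends on the rule. When the types fill a cube and $d$ is fixed, a given rule can be tested for implementability and priced optimally in expected time nearly linear in $n$. An arbitrarily small perturbation of that cube can raise the number of constraints needed to order $n^{2-1/d}$, and no further. For any finite type space we identify the exact worst-case number of constraints at each type.

JEL Classification: C61, D44, D82

Keywords: Auctions, Networks, Incentive Constraints, Helly Numbers

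## 1 Introduction

An auction with $n$ possible types has $n(n-1)$ incentive compatibility (IC) constraints. When types are one-dimensional and valuations have increasing differences, the constraints between adjacent types suffice. With several dimensions they do not. How many more are needed? Does the number per type grow as the grid of types is refined? Can the relevant constraints be found without inspecting them all?

Malakhov and Vohra (2004), building on Rochet (1987), fix the allocation rule and view the IC constraints as the edges of a network on a lattice of types. Revenue maximizing payments are shortest path lengths in this network. They trace the difficulty of multi-dimensional problems to the diagonal edges, and solve cases in which those edges can be discarded. We ask how many edges must be kept when the diagonals cannot all be discarded.

For valuations linear in the type, the answer on a lattice depends only on the dimension $d$. Every allocation rule has a subnetwork with at most $2^{d+1}-2$ edges leaving each type that admits exactly the same payments as the full network. This is two edges on the line and six in the plane. No regularity of the rule is required. The edges depend on the rule and may be long. On a cube of fixed dimension, those leaving a given type can be found by reading the rule at $O(\log n)$ types. The optimal payments for a given rule can therefore be computed in nearly linear expected time, although the full network has quadratic size.

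It is not enough that the types be evenly spread. Moving the points of the cube by arbitrarily small amounts can make $n^{2-1/d}/4$ edges indispensable, and this order is the worst possible for small perturbations. Both upper bounds come from one theorem, which for any finite type space equates the worst-case number of edges leaving a type with the size of the largest empty polytope around it.

The closest earlier results are those of Schmitzer (2016) on optimal transport and Mirebeau (2016) on discrete convexity. The first obtains sparse systems under regularity assumptions. The second obtains $O(n^{3/2})$ inequalities on planar grids in the worst case. Our upper bound combines Schmitzer's shielding condition with an argument from integer programming due to Doignon (1973), Bell (1977) and Scarf (1977), in the quantitative form of Aliev et al. (2017).

Section 2 describes the model and an example. Section 3 treats arbitrary finite type spaces. Section 4 specializes to lattices, gives the algorithm and compares it with earlier work. Section 5 concerns perturbed lattices, and shows that for $d\ge3$ even auxiliary variables may not yield a linear-size description of all IC mechanisms. Section 6 shows that increasing differences cannot replace linearity. Section 7 concludes.

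## 2 Setup and Motivating Example

Until Section 6 we use the following model.

1. $T\subset\mathbb R^d$ is a finite set of $n\ge2$ types.
2. An allocation rule assigns a vector $A_s\in\mathbb R^d$ to each report $s\in T$. With several bidders whose types are independent, $A_s$ is the expected allocation.
3. A bidder who reports $s$ makes the expected payment $P_s$.
4. Type $t$ obtains utility $L_s(t)=A_s\cdot t-P_s$ from reporting $s$.

This covers additive and unit-demand bidders, as well as the valuations in Wilson (1993). It also covers the one-good utility $aq-\frac12(b+1)q^2$ of Laffont, Maskin and Rochet (1987), with type $(a,b+1)$ and allocation $(q,-q^2/2)$.

The edge $(s,t)$ stands for the constraint that type $t$ does not gain by reporting $s$:
$$P_t-P_s\le \ell(s,t):=(A_t-A_s)\cdot t .$$
Its *slack* is $D(s,t)=\ell(s,t)-P_t+P_s=L_t(t)-L_s(t)$. Thus $D(t,t)=0$, and for all $s,r,t$,
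$$D(s,t)=D(s,r)+D(r,t)+(A_r-A_s)\cdot(t-r). \tag{1}$$
We often specify a mechanism by its affine functions $L_s$, whose gradients form the allocation rule. A rule is *implementable* if some payments make every slack nonnegative.

Fix $A$. A set of edges is *sufficient* if every $P$ that satisfies the constraints on those edges satisfies all the IC constraints. An edge is *essential* if it belongs to every sufficient set.

The individual rationality (IR) constraints $P_t\le A_t\cdot t$ are $n$ further edges, leaving a dummy type. We always keep them and do not count them. They do not affect the two definitions, because lowering all payments by a constant changes no slack.

Our lower bounds for a given rule use the following test. It is valid for any edge lengths.

**Lemma 1** *Suppose all slacks are nonnegative, and every path from $s$ to $t$ that avoids the edge $(s,t)$ has total slack greater than $D(s,t)$. Then $(s,t)$ is essential.*

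**Proof.** Choose $\eta>0$ so that all such paths have total slack at least $D(s,t)+\eta$. Let $c(x)$ be the least total slack of a path from $s$ to $x$ avoiding $(s,t)$, capped at $D(s,t)+\eta$. Then $c(y)\le c(x)+D(x,y)$ on every edge except $(s,t)$, so the payments $P+c$ satisfy all those constraints. They violate $(s,t)$ by $\eta$. ■

### 2.1 Motivating Example

Let $T=\{1,\dots,N\}^2$, fix an integer $k\ge0$, and put
$$Q(t)=(t_1+kt_2)^2+(t_1+kt_2)t_2+t_2^2 .$$
Take $A_t=\nabla Q(t)$ and $P_t=Q(t)$. Then $D(s,t)=Q(t-s)$, which is at least 1 when $s\ne t$. It equals 1 when $t-s$ is one of
$$\pm(1,0),\qquad \pm(k,-1),\qquad \pm(k+1,-1).$$
A path with two or more edges has slack at least 2, so these edges are essential.

When $k=0$ they are the adjacent horizontal, vertical and diagonal constraints of Malakhov and Vohra. As $k$ grows, ever longer diagonals become essential. No fixed neighborhood of a type can therefore serve for all rules on all grids. Yet the number of these edges remains six.

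## 3 The General Finite Case

Fix $A$ and write
$$B_{sr}=A_r-A_s+\varepsilon(r-s).$$
The last term breaks ties. We choose $\varepsilon>0$ so small that, for all $s,r,t\in T$,
$$(A_r-A_s)\cdot(t-r)<0\quad\Longrightarrow\quad B_{sr}\cdot(t-r)<0. \tag{2}$$

Say that a type $r\ne s$ *shields* $t$ from $s$ if $B_{sr}\cdot(t-r)\ge0$. In particular, $r$ shields itself. A *cover at $s$* is a set $R\subseteq T\setminus\{s\}$ such that every type $t\ne s$ is shielded by some member of $R$. Covers exist, since $T\setminus\{s\}$ is one. The next lemma adapts Schmitzer's (2016) argument to allow ties.

**Lemma 2** *If $R_s$ is a cover at $s$ for each $s$, then the edges $(s,r)$ with $r\in R_s$ are sufficient.*

**Proof.** Let $P$ satisfy the constraints on these edges, and fix $t$. Among the types $s\in T$ that minimize $D(s,t)$, choose one nearest to $t$.

Suppose $s\ne t$, and let $r\in R_s$ shield $t$. By (2) the last term of (1) is nonnegative, and $D(s,r)\ge0$ by assumption. Minimality of $D(s,t)$ forces both to vanish, so $D(r,t)=D(s,t)$. The shielding inequality now reads $(r-s)\cdot(t-r)\ge0$, whence
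$$|t-s|^2\ge|t-r|^2+|r-s|^2>|t-r|^2 .$$
This contradicts the choice of $s$. Hence $s=t$, and the minimum of $D(\cdot,t)$ is zero. ■

We now bound the size of a cover in terms of $T$ alone. Call $V\subseteq T\setminus\{s\}$ *empty around $s$* if the polytope $\operatorname{conv}(V\cup\{s\})$ has every member of $V$ as a vertex and contains no type outside $V\cup\{s\}$. Let $h(s)\ge1$ be the largest size of such a set.

**Lemma 3** *Let $R$ be a cover at $s$ that is minimal under inclusion. Either $\ell(s,r)+\ell(r,s)<0$ for some $r\in R$, or $|R|\le h(s)$.*

**Proof.** Assume that $\ell(s,r)+\ell(r,s)=(A_r-A_s)\cdot(r-s)\ge0$ for all $r\in R$. Consider the system
$$B_{sr}\cdot x<\beta_r\qquad(r\in R), \tag{3}$$
where initially $\beta_r=B_{sr}\cdot r$. Type $s$ satisfies (3), because $B_{sr}\cdot(r-s)\ge\varepsilon|r-s|^2$. No other type does, because $R$ is a cover. By minimality, deleting any one inequality admits a type other than $s$.

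Treat the members $r$ of $R$ one at a time. Among the types other than $s$ that satisfy all current inequalities except the one indexed by $r$, let $z_r$ minimize $B_{sr}\cdot z_r$. Reset $\beta_r=B_{sr}\cdot z_r$.

This step does not lower $\beta_r$, since $z_r$ was not a solution of (3). It also leaves $s$ as the only solution in $T$. As the right hand sides never fall, the set from which each $z_r$ is chosen is nonempty, and at the end
$$B_{sr}\cdot z_r=\beta_r,\qquad B_{sr}\cdot z_{r'}<\beta_r\quad(r'\ne r),\qquad B_{sr}\cdot s<\beta_r .$$

Let $V=\{z_r:r\in R\}$. The function $x\mapsto B_{sr}\cdot x$ has its unique maximum over $\operatorname{conv}(V\cup\{s\})$ at $z_r$. So the $z_r$ are distinct vertices, and every other point of this polytope satisfies (3). The only type among those other points is $s$. Thus $V$ is empty around $s$, and $|R|=|V|\le h(s)$. ■

**Theorem 1** *Let $T\subset\mathbb R^d$ be finite and valuations linear.*

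*(a) Every allocation rule has a sufficient set with at most $h(s)$ edges leaving each type $s$.*

*(b) If $V$ is empty around $s$, there is an implementable rule for which all the edges $(s,z)$, $z\in V$, are essential. Hence $h(s)$ cannot be lowered at any type.*

**Proof.** (a) If some two edges form a negative cycle, no payments satisfy both, so those two are sufficient. Otherwise take a minimal cover at each type and apply Lemmas 2 and 3.

(b) Let $C=\operatorname{conv}(V\cup\{s\})$ and let $\rho(x)$ be the distance from $x$ to $C$. Define the mechanism as follows.

- Put $L_s=0$.
- For $z\in V$, let $L_z$ vanish at $z$, be negative on the rest of $C$, and have a gradient of norm at most $1/2$. This is possible because $z$ is a vertex, and it gives $L_z\le\rho/2$.
- For a type $t\notin C$, let $L_t$ be an affine function supporting the convex function $\rho$ at $t$.

For every type, $L_t\le\rho$ everywhere and $L_t(t)=\rho(t)$. So all slacks are nonnegative. The edges leaving $s$ with zero slack are exactly those into $V$, and every edge leaving a member of $V$ has positive slack. Lemma 1 applies. ■

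## 4 The Lattice Case

**Theorem 2** *Let $T$ be the set of integer points of a bounded convex subset of $\mathbb R^d$, and let valuations be linear. Every allocation rule has a sufficient set with at most $2^{d+1}-2$ edges leaving each type.*

*On $\{1,\dots,N\}^d$ there is an implementable rule with $2^{d+1}-2$ essential edges leaving every type in $\{2,\dots,N-1\}^d$.*

**Proof.** Let $V$ be empty around $s$. Suppose two distinct points of $V\cup\{s\}$ are congruent modulo 2. Their midpoint is a type in $\operatorname{conv}(V\cup\{s\})$ and is not a vertex, so it must be $s$. It follows that no member of $V$ is congruent to $s$, and that each of the other $2^d-1$ residue classes contains at most two members of $V$. Hence $h(s)\le2(2^d-1)$, and Theorem 1 gives the bound.

For the second claim, put $x_0=0$ and
$$Q(x)=\sum_{0\le i<j\le d}(x_i-x_j)^2 .$$
Take $A_t=\nabla Q(t)$ and $P_t=Q(t)$, so that $D(s,t)=Q(t-s)$. Let $e$ be plus or minus the indicator vector of a nonempty set $J\subseteq\{1,\dots,d\}$. There are $2^{d+1}-2$ such vectors.

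Consider a path with steps $e^1,\dots,e^p$ that sum to $e$. For each pair $i<j$, integrality gives
$$\sum_{q=1}^p(e^q_i-e^q_j)^2\ \ge\ |e_i-e_j|\ =\ (e_i-e_j)^2 .$$
So the path has slack at least $Q(e)$. If equality holds, each step is constant on $J$ and zero off $J$. Then $e^q=m_qe$ for nonzero integers $m_q$ with $\sum_q m_q^2=1$, so the path has one step. By Lemma 1 the edge $(s,s+e)$ is essential. ■

The bound counts the types that must be deterred from imitating a given type. The number of lies that must be checked for a given type obeys the same bound on average.

Theorem 2 also limits the form of virtual valuations. For an implementable rule, take a shortest path tree of the sparse network, rooted at the dummy type. Let $f_s$ be the probability of type $s$, and $F_t$ the probability of the subtree rooted at $t$. Utility rises by $A_s\cdot(t-s)$ along a tree edge $(s,t)$. The largest expected payment consistent with the rule is therefore
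$$\sum_s A_s\cdot\Big(f_s\,s-\sum_{t\text{ a child of }s}F_t\,(t-s)\Big).$$
In the plane each inner sum has at most six terms.

### 4.1 Computing the Payments

To use Theorem 2 we must find a cover at $s$ without examining every other type. We rely on three facts about a fixed dimension $k$.

1. *Flatness* (see Kannan and Lovász (1988)). There is an integer $\omega_k$ with the following property. If every nonzero integer linear function varies by more than $\omega_k$ on a convex body in $\mathbb R^k$, then the body contains an integer point.
2. *Centroids* (Grünbaum (1960)). A closed halfspace that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.
3. *Integer programming* (Lenstra (1983)). In polynomial time one can find an integer point of a rational polyhedron, or determine that it has none.

In fixed dimension one can also compute, in polynomial time, the vertices and centroid of a rational polytope and integer coordinates for a rational affine subspace. Our procedure follows the cut-or-branch scheme of Lenstra, as used for integer convex minimization by Oertel, Wagner and Weismantel (2014).

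**Theorem 3** *Fix $d$. Let $T=\{1,\dots,N\}^d$, let valuations be linear, and suppose the entries of $A$ are integers of at most $b$ bits.*

*(a) For any $s$ one can find a negative cycle of two edges, or a cover at $s$ of size at most $2^{d+1}-2$. This takes time polynomial in $b+\log N$ and reads $A$ at $O(\log N)$ types.*

*(b) A randomized algorithm, which is always correct, returns either a negative cycle or the pointwise largest payments satisfying IC and IR. Its expected time is $n\,(b+\log n)^{O(1)}$.*

The constants depend on $d$. A rational rule can be scaled by a common denominator, with $b$ measured after scaling.

**Proof.** (a) The value $\varepsilon=1/(dN^2)$ satisfies (2). Multiply each $B_{sr}$ by $dN^2$ to make it an integer vector. An integer point $x$ is then unshielded by $r$ exactly when
$$B_{sr}\cdot(x-r)\le-1. \tag{4}$$

The set $T\setminus\{s\}$ consists of the integer points of at most $2d$ boxes, obtained from the cube by imposing $x_i\le s_i-1$ or $x_i\ge s_i+1$. We run the following procedure on each box.

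The input is a $k$-dimensional affine subspace $H$, spanned by its integer points, and a rational polytope $K$ contained in both $H$ and the box. The procedure selects types that together shield all integer points of $K$. It works in coordinates that identify $H\cap\mathbb Z^d$ with $\mathbb Z^k$.

If $K$ is empty, stop. If $k=0$, select the single point of $K$ and stop. Otherwise look for a nonzero $u\in\mathbb Z^k$ with $u\cdot(v-v')\le2\omega_k$ for all vertices $v,v'$ of $K$. This takes $k$ integer programs, one for each condition $u_i\ge1$.

*Branch.* If such a $u$ exists, the integer points of $K$ lie on at most $2\omega_k+1$ level sets of $u$. Apply the procedure to the section of $K$ by each of these level sets that contains a point of $\mathbb Z^k$.

*Cut.* If no such $u$ exists, then $K$ is $k$-dimensional. Let $c$ be its centroid. By flatness, $K'=c+\frac12(K-c)$ contains an integer point $r$. Find and select one, add the inequality (4) to $K$, and repeat.

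Every integer point removed by a cut is shielded. So the selected types form a cover, once we know that the procedure ends.

The body $r+\frac12(K-c)$ lies in $K$ by convexity, and its centroid is $r$. A cut removes all of its points with $B_{sr}\cdot(x-r)\ge0$. By the second fact, the cut removes at least a fraction $2^{-k}/e$ of the volume of $K$.

Whenever a cut is made, every translate of $K'$ contains an integer point. The integer translates of $K'$ then cover $\mathbb R^k$, so $K$ has volume at least 1. On the other hand, its volume never exceeds $(N\sqrt d)^k$. Indeed, $K$ has Euclidean diameter at most $N\sqrt d$, and a fundamental cell of $H\cap\mathbb Z^d$ has Euclidean volume at least 1.

Hence there are $O(\log N)$ cuts before the procedure stops or branches. The recursion has depth at most $d$ and a bounded number of branches at each level. So $O(\log N)$ types are selected in all, and $A$ is read only at these types and at $s$. Each polytope has $O(\log N)$ inequalities, whose coefficients have $O(b+\log N)$ bits in the original coordinates. Coordinates change at most $d$ times along a branch, so every step takes polynomial time.

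Finally, go through the selected types and delete each one whose removal leaves a cover. By (4), each test consists of at most $2d$ integer programs. What remains is a minimal cover. By Lemma 3 and the proof of Theorem 2, it exhibits a negative cycle or has the stated size.

(b) Apply (a) to every type, and stop if a negative cycle appears. Otherwise add the IR edges to the covers. The resulting network has $O(n)$ edges, with integer lengths of $O(b+\log N)$ bits. By Lemma 2 it has the same feasible payments as the full network. If there are any, the largest are the shortest path lengths from the dummy type.

Bernstein, Nanongkai and Wulff-Nilsen (2022) give a Las Vegas algorithm that returns a negative cycle or a shortest path tree. With $m$ edges and integer lengths at least $-W$, where $W\ge2$, its expected time is $O(m\log^8 n\,\log W)$. Applying it completes the proof. ■

### 4.2 Comparison with Earlier Approaches

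On a convex continuum of types, local IC constraints imply global ones (Carroll (2012), Archer and Kleinberg (2014)). Section 2.1 shows that this fails on a lattice for every fixed radius. What survives is a bound on the number of constraints.

Schmitzer (2016) shields with a fixed set of nearby points and keeps every edge left unshielded. His size bound requires regularity of the point sets and of the transport plan. Here the shields are chosen according to the rule, and the vectors $A_t$ are arbitrary.

Mirebeau (2016) works with the values of the indirect utility on a planar grid. He shows that the cone of discrete convex functions has order $n^2$ facets. Any given function lies in a subcone defined by $O(n^{3/2})$ inequalities, and by $O(n\log^2n)$ on average over placements of the grid. We fix the allocation rule instead, and obtain a linear worst-case bound in every fixed dimension.

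The number $2^{d+1}-2$ is the classical bound on the facets of a lattice Voronoi cell (see Conway and Sloane (1992)). That setting corresponds to gradients of quadratic forms, and the form used in Theorem 2 is the standard extremal one. Aliev et al. (2017) prove that the same number of inequalities suffices to isolate a single integer point. The shifting of hyperplanes in Lemma 3 and the parity count are theirs and their predecessors'. Averkov et al. (2017) describe such Helly numbers for general discrete sets by means of polytopes, as we do with $h(s)$.

## 5 Perturbed Lattices

An *$\eta$-perturbation* of $\{1,\dots,N\}^d$ is a type space obtained by moving each point a distance at most $\eta$. Here $n=N^d$ and $0<\eta\le1/4$.

Both constructions below assemble the type space from blocks. Write a type as $(x,y)$, where $y$ consists of the last one or two coordinates. Blocks are indexed by integer vectors $j$, and the types in block $j$ satisfy $|y-j|\le1/4$.

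**Lemma 4** *Add $\Lambda(j\cdot y-|j|^2/2)$ to the function $L_t$ of each type $t$ in block $j$, for all $j$. Slacks within blocks do not change. If $\Lambda$ is large enough, all edges between blocks have positive slack.*

**Proof.** The functions in one block all change by the same amount. On an edge from block $j$ to a type $(x,y)$ in block $j'\ne j$, the slack increases by
$$\Lambda\Big(\tfrac12|j'-j|^2+(j'-j)\cdot(y-j')\Big)\ge\Lambda/4 . \qquad ■$$

### 5.1 A Given Allocation Rule

**Theorem 4** *Fix $d\ge2$ and let valuations be linear.*

*(a) On every $\frac14$-perturbation of $\{1,\dots,N\}^d$, every allocation rule has a sufficient set of $O(n^{2-1/d})$ edges.*

*(b) For every $\eta\in(0,\frac14]$ and even $N$, some $\eta$-perturbation has an implementable rule with at least $n^{2-1/d}/4$ essential edges.*

**Proof.** (a) Let $V$ be empty around $s$, and let $C=\operatorname{conv}(V\cup\{s\})$. At each member of $V$ there is an open half-ball of radius $1/4$ outside $C$. These half-balls are disjoint, since types are at least $1/2$ apart.

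They lie in the set of points outside $C$ and within distance $1/4$ of it. By Steiner's formula and the monotonicity of intrinsic volumes, the volume of this set does not decrease when $C$ is replaced by a cube of side $N$ containing it. Thus $|V|=O(N^{d-1})$, and Theorem 1 applies.

(b) We first build one block. For $x\in\{1,\dots,N\}^{d-1}$ put $\xi(x)=x_1-(N+1)/2$, so that $\frac12\le|\xi(x)|<\frac N2$. Each sign of $\xi$ occurs at $m=N^{d-1}/2$ points. Give each point a height $y$ as follows.

- The points with $\xi>0$ get heights $y_k=(5N)^k$, $k=1,\dots,m$, in any order. Call the resulting types $s_1,\dots,s_m$.
- A point with $\xi<0$ gets height $\delta|x|^2\in(0,1]$, where $\delta=1/(dN^2)$. Call the set of these types $V$.

Fix $i\le m$ and $z^*\in V$. We construct functions $L_t$, with gradients that do not depend on $(i,z^*)$, such that $(s_i,z^*)$ has zero slack and all other edges have positive slack.

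For $k<m$ let
$$g_k(x,y)=y-3y_k\,\xi(x)-c_k,\qquad c_k=\begin{cases}0&\text{if }k<i,\\ 3Ny_k&\text{if }k\ge i.\end{cases}$$
If $l\le k$, then $g_k(s_l)\le y_k-\frac32y_k<0$. If $l>k$, then $g_k(s_l)\ge(5-\frac32-3)Ny_k>0$. On $V$ the quantity $y-3y_k\xi$ lies strictly between $0$ and $3Ny_k$. So $g_k$ is positive on $V$ when $k<i$, and negative on $V$ when $k\ge i$.

Put $L_{s_l}=\sum_{k<l}g_k$. Among these $m$ functions, $L_{s_l}$ is the unique largest at $s_l$, and $L_{s_i}$ is the unique largest at every member of $V$.

For $z=(w,\delta|w|^2)\in V$ put
$$L_z(x,y)=L_{s_i}(z)+\mathbf 1[z\ne z^*]+M\big(\delta(2w\cdot x-|w|^2)-y\big).$$
The factor multiplying $M$ equals $\delta|x|^2-y-\delta|x-w|^2$. It vanishes at $z$ and is negative at every other type of the block. So a single large $M$ gives every edge leaving $V$ positive slack, for all choices of $(i,z^*)$.

Edges between the types $s_l$ have positive slack. Finally,
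$$D(s_l,z)=L_{s_i}(z)-L_{s_l}(z)+\mathbf 1[z\ne z^*]$$
is zero for $(l,z)=(i,z^*)$ and positive otherwise. This completes the block.

Now take $N$ copies, mapping the $j$th by $(x,y)\mapsto(x,\ j+\eta y/y_m)$. Their union is an $\eta$-perturbation. Composing the functions with the inverse maps preserves all slacks within blocks. Apply Lemma 4, with one $\Lambda$ for all choices of $(i,z^*)$ in all blocks.

The resulting allocation rule does not depend on these choices. By Lemma 1, all $m^2$ edges $(s_i,z^*)$ in each block are essential. Their total number is $Nm^2=n^{2-1/d}/4$. ■

A single block with $d=2$ gives, for each even $n$, a set of $n$ types in the plane and a rule with $n^2/4$ essential edges.

### 5.2 Auxiliary Variables

In the optimal auction problem the allocation rule is itself a variable. Let $\mathcal M(T)$ be the polyhedron of pairs $(A,P)$ that satisfy IC and IR, with each $A_t\in[0,1]^d$. One might hope to describe it compactly by adding variables, for instance for fictitious types. A *formulation* is a system of linear equations and inequalities, in $(A,P)$ and any further variables, whose solution set projects onto $\mathcal M(T)$.

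**Theorem 5** *Let $d\ge3$. For every $\eta\in(0,\frac14]$ and even $N$, there is an $\eta$-perturbation $T$ of $\{1,\dots,N\}^d$ such that every formulation of $\mathcal M(T)$ has at least $n^{2-2/d}/4$ inequalities. For every even $n$, some set of $n$ types in $\mathbb R^3$ requires at least $n^2/4$.*

**Proof.** We use the fooling set method (see Yannakakis (1991)). Suppose each edge $e$ in a family has a mechanism in $\mathcal M(T)$, with slacks $D_e$, such that
$$D_e(e)>0,\qquad D_e(e')\,D_{e'}(e)=0\quad\text{for }e\ne e'. \tag{5}$$

By linear programming duality, on the solution set of a formulation each IC slack is a nonnegative combination of the slacks of the formulation's inequalities, plus a nonnegative constant. The constant is zero, because a constant mechanism makes every IC slack vanish.

Lift each of the given mechanisms to a solution of the formulation. For each $e$, choose an inequality that has a positive coefficient in the combination for $e$ and positive slack at the lift for $e$. If $e$ and $e'$ chose the same inequality, both factors in (5) would be positive. So there are at least as many inequalities as edges in the family.

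It is enough to construct IC mechanisms satisfying (5). Scaling all $L_t$ by a small positive number and adding a common affine function then places them in $\mathcal M(T)$.

Split $\{1,\dots,N\}^{d-2}$ into equal halves $V$ and $S$. A block consists of the types $(z,0)$ for $z\in V$ and $(s,\eta w_s)$ for $s\in S$, where the $w_s$ are distinct unit vectors in $\mathbb R^2$. We name these types by their first components. Let $\lambda$ be a linear function that is one-to-one on $V$.

Given $s\in S$ and $z\in V$, choose $g(x)=\lambda(x)-c$ to be positive at $z$ and negative at every $z'\in V$ with $\lambda(z')<\lambda(z)$. For $z'\in V$, let $L_{z'}=g$ if $g(z')>0$, and $L_{z'}=0$ otherwise. For $s'\in S$, let
$$L_{s'}(x,y)=M\,w_{s'}\cdot y+\mathbf 1[s'\ne s]\,g(x).$$

At a type in $V$ every function takes the value $0$ or $g$, and that type's own function takes the larger. At a type in $S$, its own function is the largest when $M$ is large. So the mechanism is IC, and for $s'\in S$ and $z'\in V$,
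$$D_{(s,z)}(s',z')=\begin{cases}\max\{g(z'),0\}&\text{if }s'=s,\\ \max\{-g(z'),0\}&\text{if }s'\ne s.\end{cases}$$

In particular, $D_{(s,z)}(s,z)>0$. Take distinct edges $(s,z)$ and $(s',z')$, labeled so that $\lambda(z)\le\lambda(z')$. If $s\ne s'$, then $D_{(s,z)}(s',z')=0$. If $s=s'$, then $\lambda(z)<\lambda(z')$ and $D_{(s,z')}(s,z)=0$. So (5) holds for all $|S||V|$ edges. One block with $d=3$ proves the second claim.

For the first claim, translate the block by each $j\in\{1,\dots,N\}^2$ in its last two coordinates. For an edge in one block, use the mechanism above in that block and zero functions in the others, and apply Lemma 4. Slacks inside the other blocks are zero, so (5) also holds between blocks. The family has $N^2\cdot N^{2(d-2)}/4=n^{2-2/d}/4$ edges. ■

## 6 The Increasing Differences Case

The general two-dimensional model of Malakhov and Vohra does not assume linearity. Let $T=\{1,\dots,N\}^2$, ordered coordinatewise, and let type $t$ receive a deterministic quantity $a_t$. The valuation $v(q|t)$ has increasing differences: $v(q'|t)-v(q|t)$ is nondecreasing in $t$ whenever $q'\ge q$. Edge lengths are now $\ell(s,t)=v(a_t|t)-v(a_s|t)$. Here the worst case has order $n^{3/2}$, even on the exact lattice.

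**Theorem 6** *In this model, every nondecreasing rule has a sufficient set with at most $2N$ edges leaving each type. For some valuation, there is an implementable nondecreasing rule with at least $N(N-1)(2N-1)/3$ essential edges.*

**Proof.** Identity (1) becomes
$$D(s,t)=D(s,r)+D(r,t)+g(t)-g(r),\qquad g=v(a_r|\cdot)-v(a_s|\cdot).$$
We have $g(t)\ge g(r)$ if $a_r\ge a_s$ and $t\ge r$, and also if $a_r\le a_s$ and $t\le r$.

Keep the edges from $s$ to its neighbors in its own column. By induction on distance, these imply all constraints within columns.

In every other column keep the edge from $s$ to the lowest type $r$ with $a_r\ge a_s$, and the edge to the highest type $r$ with $a_r<a_s$, where these exist. Every $t$ in that column is weakly above the first or weakly below the second. For the appropriate $r$, therefore, $D(s,t)\ge D(s,r)+D(r,t)\ge0$.

For the lower bound, let $\kappa(t)=t_1+t_2$. Assign the quantities $1,\dots,n$ to the types in nondecreasing order of $\kappa$. For integer $q$ put
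$$v(q|t)=2q\,\kappa(t)+\mathbf 1[q=a_t].$$
This has increasing differences. For distinct quantities and distinct comparable types, the first term contributes at least $2$ to the difference of differences, and the second at least $-2$.

Charge $P_s=\sum_{r:\,a_r\le a_s}2\kappa(r)$. Type $t$ then obtains
$$\mathbf 1[s=t]+\sum_{r:\,a_r\le a_s}2\big(\kappa(t)-\kappa(r)\big)$$
from reporting $s$. The sum is maximized by every $s$ with $\kappa(s)=\kappa(t)$. So every edge has slack at least 1, with equality when $\kappa(s)=\kappa(t)$. By Lemma 1 the latter edges are essential. Their number is
$$N(N-1)+2\sum_{l<N}l(l-1)=\frac{N(N-1)(2N-1)}3 . \qquad ■$$

## 7 Conclusion

With linear valuations on a lattice, a given allocation rule needs at most $2^{d+1}-2$ IC constraints per type, however fine the grid. On a cube of fixed dimension those constraints, and the payments they determine, can be found in nearly linear expected time. The bound fails if the lattice is perturbed, or if linearity is weakened to increasing differences.

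Our algorithm prices a given rule and does not find the optimal one, because the sparse network changes with the rule. Indeed, by Theorem 1(b), every edge whose segment contains no third type is essential for some rule. Theorem 5 rules out formulations of linear size on certain perturbed lattices with $d\ge3$. We do not know whether the exact lattice, in a fixed dimension $d\ge2$, admits a formulation of nearly linear size.
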